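# Sharp Thresholds for the Convergence of Hedge with Heterogeneous Learning Rates in Potential Games

Claude

*Autonomous unpublished manuscript*

Abstract— **We study Hedge dynamics in games whose potential need not be convex. Each population observes its exact losses and follows its own vanishing, non-summable learning rates. A round is a period in which every population accumulates one unit of learning rate, and the index $\lambda\ge1$ is the growth exponent of the total rate used in $n$ rounds. Suppose that the potential has Łojasiewicz exponent $\theta\in[\frac12,1)$ on a compact set containing the trajectory. We prove convergence to a single Nash equilibrium, from any interior start, when $\lambda\theta<1$. For every $\theta=1-1/M$ with $M\ge2$ an integer, the dynamics can stay away from equilibrium when $\lambda\theta=1$. For finite potential games this gives two sharp thresholds: $\lambda=1$ guarantees convergence in all games, and $\lambda<2$ in almost all games. At $\lambda=2$, suitably chosen rates defeat convergence for three drivers on two roads. Rates of order $t^{-\alpha_k}$, with $0<\alpha_k<1$, guarantee convergence in all finite potential games if and only if the exponents are equal.**

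## I. INTRODUCTION

Drivers who share a network learn from their own delays, and have no reason to learn at the same speed. Their interaction is governed by Rosenthal's potential [15]. This potential is convex when drivers are infinitesimal and delays increase with load. It is generally not convex when finitely many drivers randomize, or when sharing an edge can be beneficial.

In [9], Krichene, Krichene and Bayen let each population run mirror descent with its own learning rates; one of their simulations uses rates of order $t^{-1/2}$ and $t^{-1/5}$. They give conditions for convergence to the set of equilibria, and their analysis applies to convex potentials. We ask how much the learning rates must agree when convexity is dropped.

For finite potential games, Kleinberg et al. [8] analyze multiplicative updates through the replicator equation, and Héliou et al. [7] prove convergence results for Hedge with a common rate sequence. In [13], Palaiopanos et al. allow player-specific constant rates for the linear update, and show that Hedge can cycle when its rate is large. Leslie and Collins [10] separate the players' time scales in order to make another learning rule converge. Non-convergence despite a potential was recently shown for follow-the-regularized-leader in constrained optimization [3], and for regret matching [6].

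In optimization, Łojasiewicz's inequality [11] is the standard way to prove convergence of iterates without convexity [1], [4]. The versions for block methods that we know of require every block to be updated within a bounded number of steps, as in Xu and Yin [17]. For convex problems, Tseng and Bertsekas [16] allow cycles of growing lengths $T_j$ with $\sum_j1/T_j=\infty$; the same sum appears in our proof. Powell's cycling examples for exact coordinate minimization [14] are the ancestors of the staircases in Section IV.

We determine how far Łojasiewicz's convergence theorem extends when the rounds have unbounded length. The condition is $\lambda\theta<1$. The table summarizes the results.

| Potential | Convergence guaranteed | Failure possible |
|---|---|---|
| Exponent $\theta=1-1/M$ on a compact set containing the trajectory | $\lambda\theta<1$ (Theorem 1) | $\lambda\theta=1$ (Theorems 3, 4) |
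| Any finite potential game | $\lambda=1$ | $\lambda$ arbitrarily close to $1$ (Theorem 4) |
| Generic finite potential game | $\lambda<2$ | $\lambda=2$, on an open set of games (Theorem 3) |
| Any finite potential game, rates $\Theta(t^{-\alpha_k})$ | equal exponents (Theorem 2) | any two distinct exponents (Theorem 5) |

In every counterexample the rates are positive, non-increasing, vanishing and non-summable, and no limit point is an equilibrium. For rates with bounded ratios, our convergence argument reduces to the classical one.

### A. Potential games

There are $K$ populations. Population $k$ chooses a distribution $x^k$ over a finite action set, and $\Delta$ denotes the product of these simplexes. Its loss vector is
$$\ell^k(x)=\nabla_{x^k}f(x),$$
where the potential $f$ is real-analytic on a neighborhood of $\Delta$. Adding the same quantity to all entries of $\ell^k(x)$ changes nothing below.

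This model includes nonatomic routing games with analytic edge losses, monotone or not; population masses can be absorbed in the learning rates. It also includes every finite exact potential game [12]. There, each population is one player, and $f$ is the expectation of the potential under independent randomization.

We write $a\lesssim b$ when $a\le Cb$ for a constant $C$ independent of time, and $a\asymp b$ when also $b\lesssim a$.

### B. Nash equilibria and the Łojasiewicz exponent

Let $\bar\ell^k(x)=\langle x^k,\ell^k(x)\rangle$. The Nash equilibria are the zeros of the continuous function
$$\operatorname{gap}(x)=\max_k\Big(\bar\ell^k(x)-\min_p\ell^k_p(x)\Big).$$
We also use the variances of the losses,
$$\sigma_k(x)^2=\sum_p x^k_p\big(\ell^k_p(x)-\bar\ell^k(x)\big)^2,\qquad \sigma^2=\sum_k\sigma_k^2 .$$

Following Akin [2], substitute $x^k_p=(z^k_p)^2$. The potential becomes an analytic function $u(z)$ on a product of spheres. Its gradient there has entries $2z^k_p(\ell^k_p-\bar\ell^k)$. Hence $\|\nabla u\|=2\sigma$, and each $\sigma_k$ is a Lipschitz function of $z$.

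**Definition 1** (Exponent). *Let $\theta\in[\frac12,1)$. The potential has exponent $\theta$ on a compact set $\mathcal C\subset\Delta$ if, for every $v\in\mathbb R$, there are $c,\delta>0$ such that*
$$\sigma(x)\ge c\,|f(x)-v|^\theta\quad\text{for all }x\in\mathcal C\text{ with }|f(x)-v|<\delta .$$

A potential with exponent $\theta$ also has every larger exponent. We call a finite potential game *generic* if all critical points of $u$ are nondegenerate. The following facts are standard.

**Lemma 1.** *Every analytic potential has some exponent $\theta<1$ on $\Delta$. Generic finite potential games have exponent $\frac12$ on $\Delta$. For fixed action sets, they form an open set of full measure.*

*Proof.* Łojasiewicz's inequality [11] states that each point $z_0$ has a neighborhood on which $\|\nabla u\|\ge c|u-u(z_0)|^{\theta_0}$, for some $c>0$ and $\theta_0\in[\frac12,1)$. Cover the product of spheres by finitely many such neighborhoods and take the largest exponent. Given $v$, those with $u(z_0)=v$ supply the required inequality. On the others, $\|\nabla u\|$ is bounded below when $u$ is close to $v$. At regular points and nondegenerate critical points, one can take $\theta_0=\frac12$.

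Genericity is an open condition by compactness. A critical point of $u$ corresponds to a critical point of $f$ restricted to the relative interior of a face of $\Delta$. In coordinates adapted to that face, the Hessian of $u$ is block diagonal. One block is the Hessian of the restriction. The others are the numbers $2(\ell^k_p-\bar\ell^k)$ for the unused actions.

Now add $\langle b,x\rangle$ to $f$, which gives another finite potential game. By Sard's theorem, for almost every choice of the entries of $b$ on the used actions, the restriction has only nondegenerate critical points, hence countably many. Each remaining entry of $b$ then has to avoid only countably many values. There are finitely many faces, so Fubini's theorem completes the proof. ☐

## II. HEDGE DYNAMICS

Hedge is mirror descent with the Kullback–Leibler divergence [5], [9].

**Algorithm 1** Hedge with heterogeneous learning rates.

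> Start from $x(1)\in\Delta$ with all entries positive. For $t=1,2,\dots$, each population $k$ observes $\ell^k(x(t))$ and sets
> $$x^k_p(t+1)\ \propto\ x^k_p(t)\exp\big(-\eta^k_t\,\ell^k_p(x(t))\big).$$

Throughout, we assume $\eta^k_t\ge0$, $\eta^k_t\to0$ and $\sum_t\eta^k_t=\infty$ for every $k$. The convergence results do not need monotone rates, and a zero rate models a population that does not update.

**Definition 2** (Rounds and index). *Let $t_0=1$. Let $t_n$ be the first time such that $\sum_{t_{n-1}\le t<t_n}\eta^k_t\ge1$ for every $k$. The interval $[t_{n-1},t_n)$ is the $n$-th round. The total rate used in $n$ rounds and the index of the rates are*
$$\Gamma_n=\sum_{t<t_n}\sum_k\eta^k_t,\qquad \lambda=\limsup_{n\to\infty}\frac{\log\Gamma_n}{\log n}\in[1,\infty].$$

The following observation lets us count rounds. Suppose time is divided into blocks, in each of which every population accumulates at least $c>0$, and one fixed population accumulates at most $C$. Then $n$ rounds take $\Theta(n)$ blocks.

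In particular, rates with bounded ratios have index $1$. Rates $\eta^k_t\asymp t^{-\alpha_k}$ with $\alpha_k\in(0,1)$ have index $(1-\alpha_{\min})/(1-\alpha_{\max})$.

## III. CONVERGENCE RATES OF HEDGE DYNAMICS

### A. A descent bound

Write $z(t)=\sqrt{x(t)}$, entry by entry. Note that $\|x(t)-x(s)\|\le2\|z(t)-z(s)\|$.

**Lemma 2** (One step). *For all large $t$ and all $k$,*
$$\|z^k(t+1)-z^k(t)\|\le\eta^k_t\,\sigma_k(x(t)),\tag{1}$$
$$f(x(t))-f(x(t+1))\ge\frac14\sum_k\eta^k_t\,\sigma_k(x(t))^2.\tag{2}$$

*Proof.* Fix $k$ and freeze $\ell=\ell^k(x(t))$. Interpolate the update by the distributions $\xi_p(s)\propto x^k_p(t)e^{-s\ell_p}$, for $0\le s\le\eta^k_t$. Let
$$V(s)=\min_a\sum_p\xi_p(s)(\ell_p-a)^2$$
be the variance of $\ell$ under $\xi(s)$. Differentiation gives
$$\Big\|\frac{d}{ds}\sqrt{\xi(s)}\Big\|=\frac12\sqrt{V(s)},\qquad \frac d{ds}\langle\xi(s),\ell\rangle=-V(s).$$

The losses are bounded and the rates vanish. So for large $t$, all ratios $\xi_p(s)/\xi_p(0)$ lie in $[\frac12,2]$, and therefore $\frac12\sigma_k^2\le V(s)\le2\sigma_k^2$. Integrating gives (1), and also
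$$\langle\ell,\,x^k(t+1)-x^k(t)\rangle\le-\tfrac12\eta^k_t\sigma_k^2 .$$
If $L$ is a Lipschitz constant of $\nabla f$, the potential thus decreases by at least $\sum_k\big(\frac12\eta^k_t-2L(\eta^k_t)^2\big)\sigma_k^2$. This gives (2) once $8L\eta^k_t\le1$ for all $k$. ☐

By (2), $f(x(t))$ eventually decreases to a limit $f_\infty$. Set $e(t)=f(x(t))-f_\infty$. For a time interval $I$, define
$$T_I=\sum_{t\in I}\sum_k\eta^k_t,\qquad m_I=\min_k\sum_{t\in I}\eta^k_t,\qquad w_I=\frac{m_I}{1+m_IT_I}.$$
The weight $w_I$ measures the guaranteed progress during $I$. It is small if some population hardly learns. It is also small if the total rate is large, because the incentives of a resting population can then change a great deal at little cost in potential.

**Lemma 3** (Length and decay). *For all large $a$ and every interval $I=[a,b)$,*
$$\sum_{t\in I}\|z(t+1)-z(t)\|\le2\sqrt{T_I\,(e(a)-e(b))}.\tag{3}$$
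*Suppose also that $f$ has exponent $\theta>\frac12$ on a compact set containing the trajectory. Then, for every partition of $[a,b)$ into intervals $J$,*
$$e(b)\lesssim\Big(\sum_Jw_J\Big)^{-1/(2\theta-1)}.\tag{4}$$

*Proof.* Inequality (3) follows from (1), (2) and the Cauchy–Schwarz inequality.

For (4), we may assume $e(b)>0$. Consider a part $J=[a',b')$ with $m_J>0$, and put $E=e(a')-e(b')$. By (2), each population $k$ has a time $t\in J$ at which $\sigma_k(x(t))^2\le4E/m_J$. By (3), $z(t)$ lies within $2\sqrt{T_JE}$ of $z(a')$. Since $\sigma_k$ is Lipschitz in $z$, summing over $k$ gives
$$\sigma(x(a'))^2\lesssim\Big(\frac1{m_J}+T_J\Big)E=\frac E{w_J}.$$
Definition 1 with $v=f_\infty$ now yields $E\gtrsim w_J\,e(a')^{2\theta}$. By convexity of $s\mapsto s^{1-2\theta}$,
$$e(b')^{1-2\theta}-e(a')^{1-2\theta}\ \ge\ (2\theta-1)\,e(a')^{-2\theta}E\ \gtrsim\ w_J .$$
This also holds when $m_J=0$. Summing over $J$ proves (4). ☐

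### B. Convergence of $x(t)$

**Theorem 1** (Convergence when $\lambda\theta<1$). *Suppose that $f$ has exponent $\theta$ on a compact set containing the trajectory, and that the rates have index $\lambda<1/\theta$. Then the trajectory has finite length and converges to a Nash equilibrium $x^*$. If $\theta>\frac12$, then for every $\lambda'\in(\lambda,1/\theta)$,*
$$\sup_{t\ge t_n}\|x(t)-x^*\|\lesssim n^{-(1-\lambda'\theta)/(2\theta-1)}.$$

*Proof.* If $\theta=\frac12$, increase it slightly while keeping $\lambda\theta<1$. Fix $\lambda'\in(\lambda,1/\theta)$, so that $\Gamma_n\lesssim n^{\lambda'}$.

A round $J$ has $m_J\ge1$ and $T_J\ge1$, so $w_J\ge1/(2T_J)$. By Cauchy–Schwarz, the weights of rounds $n+1,\dots,2n$ add up to at least $n^2/(2\Gamma_{2n})$. Thus (4) gives
$$e(t_{2n})\lesssim n^{-(2-\lambda')/(2\theta-1)}.$$
By (3), the length traveled by $z$ between $t_{2n}$ and $t_{4n}$ is at most
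$$2\sqrt{\Gamma_{4n}\,e(t_{2n})}\ \lesssim\ n^{-(1-\lambda'\theta)/(2\theta-1)}.$$
Summing this bound over $n,2n,4n,\dots$ proves finite length, convergence to a point $x^*$, and the stated rate.

Suppose that $x^*$ is not an equilibrium. Then some population $k$ has actions $p,q$ with $x^{*k}_p>0$ and $\ell^k_q(x^*)<\ell^k_p(x^*)$. For large $t$, each step increases $\log(x^k_q/x^k_p)$ by at least a fixed positive multiple of $\eta^k_t$. This logarithm therefore tends to $+\infty$, which contradicts $x^{*k}_p>0$. ☐

For polynomial rates, every population is active at every step, and a finer partition gives more.

**Theorem 2** (Polynomial rates). *Suppose that $f$ has exponent $\theta$ on a compact set containing the trajectory, and that $\eta^k_t\asymp t^{-\alpha_k}$ with $\alpha_k\in(0,1)$. If*
$$(2\theta-1)(1-\alpha_{\min})<1-\alpha_{\max},$$
*then the trajectory has finite length and converges to a Nash equilibrium.*

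*Proof.* Again we may assume $\theta>\frac12$. Partition $[t,2t)$ into single steps, each of weight $\asymp t^{-\alpha_{\max}}$. Then (4) gives $e(2t)\lesssim t^{-(1-\alpha_{\max})/(2\theta-1)}$. By (3), the length traveled during $[2t,4t)$ is $\lesssim\sqrt{t^{1-\alpha_{\min}}e(2t)}$, which is bounded by a negative power of $t$. We conclude as in Theorem 1. ☐

Combining these theorems with Lemma 1 gives the following.

**Corollary 1.** *Hedge converges to a Nash equilibrium from every interior start in each of these cases:*

*(i) The potential is analytic and $\lambda=1$. This includes rates $\eta^k_t\asymp t^{-\alpha}$ with a common $\alpha\in(0,1)$.*

*(ii) The game is a generic finite potential game and $\lambda<2$.*

*(iii) The game is a generic finite potential game and $\eta^k_t\asymp t^{-\alpha_k}$, with arbitrary $\alpha_k\in(0,1)$.*

## IV. EXAMPLES OF NON-CONVERGENCE

In this section every population has two actions. Let $x_k$ be the probability of the first action, and write the potential as a polynomial $F(x_1,\dots,x_K)$. We call $g_k=\partial F/\partial x_k$ the *incentive* of population $k$. In the log-odds $y_k=\log\frac{x_k}{1-x_k}$, Hedge reads
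$$y_k(t+1)=y_k(t)-\eta^k_t\,g_k .$$
The incentives are bounded Lipschitz functions of $y\in\mathbb R^K$. Population $k$ contributes $x_kg_k$ to the gap if $g_k\ge0$, and $(1-x_k)|g_k|$ otherwise.

### A. Two constructions

The first construction transfers examples from polynomial potentials to finite games, by polarization.

**Lemma 4** (Copies). *Every Hedge trajectory for a polynomial $F$ is reproduced in a finite identical-interest game, with the same gaps and the same index. Each population is replaced by several players who share its rates and its initial condition.*

*Proof.* Let $d$ bound the degree of $F$, and introduce variables $x_{k1},\dots,x_{kd}$ for each $k$. Replace each power $x_k^a$ by the elementary symmetric polynomial of degree $a$ in these variables, divided by $\binom da$. Multiply the resulting polynomial by $d$.

The new polynomial is multilinear, so it is the expected loss of a finite identical-interest game. Where all copies agree, its derivative in $x_{kj}$ equals $g_k$. The copies therefore continue to agree and follow the original trajectory. The rounds are unchanged, and $\Gamma_n$ is multiplied by $d$. ☐

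The second construction realizes a prescribed improvement path with monotone rates.

**Definition 3** (Staircase). *A staircase is a sequence of log-odds vectors $Y_m$ such that $Y_{m+1}$ differs from $Y_m$ at most in the coordinate $k\equiv m\pmod K$. Step $m$ is a move if its length $d_m=\|Y_{m+1}-Y_m\|$ is positive, and a pass otherwise. We require a constant $C$ such that, for large $m$:*

*(i) every move has $m^{-C}\le d_m\le m^C$;*

*(ii) along the segment of a move, the mover's incentive has the sign opposite to the move, and absolute value at least $m^{-C}$;*

*(iii) every population moves at least once in any $C$ consecutive steps.*

Any periodic order of moves can be put in this form by inserting passes.

**Lemma 5** (Realization). *Given a staircase and a sufficiently large $m_0$, there are positive, non-increasing, vanishing rates under which Hedge, started at $Y_{m_0}$, follows the staircase in successive turns $m\ge m_0$. During the turn of move $m$, the iterates stay within $e^{-m}$ of its segment. The mover accumulates a total rate between*
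$$\frac{d_m}{2\max|g_k|}\quad\text{and}\quad\frac{2d_m}{\min|g_k|},\tag{5}$$
*where the extrema are taken over the segment. Every other population accumulates at most $e^{-m}$.*

*Proof.* Let $\beta_m=e^{-m^2}$. During turn $m$, population $k$ uses the rate $\beta_{m'}$, where $m'$ is the first integer with $m'\ge m$ and $m'\equiv k\pmod K$. A pass takes no time. A move ends as soon as the mover's coordinate reaches or crosses its target value in $Y_{m+1}$. These rates are positive and non-increasing, and they vanish provided every turn ends.

We show by induction on time that the iterates remain within $e^{-m}$ of the current segment, and that the mover accumulates at most $3m^{2C}$ in its turn.

While the second bound holds, every other population accumulates at most $3m^{2C}e^{-2m}$ in turn $m$, because $\beta_{m+1}/\beta_m\le e^{-2m}$. A coordinate ends its own move within $O(\beta_m)$ of its target, and then rests for at most $C$ turns. Hence every resting coordinate has error $O(m^{2C}e^{-2m})$, and so does the mover at the start of its turn. These errors are $o(e^{-m})$.

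By Lipschitz continuity and (ii), the mover's incentive is then $1+o(1)$ times its value at a point of the segment. The mover therefore advances monotonically, which preserves the first bound. By (i), it has a distance $(1+o(1))d_m$ to cover. So its turn ends, with an accumulated rate that satisfies (5). The upper bound in (5) is at most $2m^{2C}$, which closes the induction. ☐

We call the rate accumulated by the mover the *cost* of the move. For probabilities bounded away from $0$ and $1$, lengths in $x$ and in $y$ are comparable, so we may estimate costs in either.

### B. Three drivers on two roads

Let three drivers choose between two parallel roads. The delay on road $i$ is $c_i(n)$ when $n$ drivers use it.

**Theorem 3** (Failure on an open set at $\lambda=2$). *There is an open set $\mathcal O$ of three-player, two-action potential games with the following properties.*

*(i) It contains every routing game as above with strictly increasing delays such that $c_1(1)<c_2(3)$ and $c_2(1)<c_1(3)$.*

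*(ii) For each game in $\mathcal O$, there are an interior start and positive, non-increasing, vanishing, non-summable rates of index $2$ such that $\inf_t\operatorname{gap}(x(t))>0$.*

*Proof.* Name the three probabilities $p,q,h$. Since $F$ is multilinear, each incentive depends only on the other two variables. Let $\mathcal O$ consist of the games for which there are $p^*,q^*\in(0,1)$ and $0<h^-<h^+<1$ with
$$g_h(p^*,q^*)=0,\qquad g_p(q^*,h^-)=0,\qquad g_q(p^*,h^+)=0,$$
$$\partial_p\partial_hF(q^*)>0,\qquad \partial_q\partial_hF(p^*)>0 .$$
After a small change of the game, we can keep $q^*$ fixed and solve the three equations for $p^*,h^-,h^+$. Thus $\mathcal O$ is open.

For (i), a driver's incentive is $\gamma=\mathbb E[c_1(1+X)-c_2(3-X)]$, where $X$ counts the other drivers on road 1. As a function of their two probabilities, $\gamma$ is symmetric and has positive partial derivatives. Moreover $\gamma(0,0)<0<\gamma(1,1)$. Its zero set therefore crosses the diagonal in the interior, along a decreasing curve. Choose a point $(a,b)$ of this curve with $0<a<b<1$, and take $p^*=h^-=a$ and $q^*=h^+=b$.

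For (ii), let $\varepsilon_j=1/(j\log^2j)$. Starting near $(p^*,q^*)$ at a large index $j_0$, define $p_j,q_j$ successively by
$$g_h(p_j,q_j)=\varepsilon_j,\qquad g_h(p_{j+1},q_j)=-\varepsilon_j .$$
Near $(p^*,q^*)$, both partial derivatives of $g_h$ are positive. Hence $p_j-p_{j+1}\asymp\varepsilon_j$ and $q_{j+1}-q_j\asymp\varepsilon_j$. Because $\sum\varepsilon_j<\infty$, the whole sequence remains as close to $(p^*,q^*)$ as we wish when $j_0$ is large. Define $h^-_j$ near $h^-$ and $h^+_j$ near $h^+$ by
$$g_p(q_j,h^-_j)=\varepsilon_j,\qquad g_q(p_{j+1},h^+_j)=-\varepsilon_j .$$
Cycle $j$ starts at $(p_j,q_j,h^-_j)$ and makes four moves.

| Move | Incentive | Cost |
|---|---|---|
| $p$ down to $p_{j+1}$ | $\varepsilon_j$ | $\asymp1$ |
| $h$ up to $h^+_j$ | $-\varepsilon_j$ | $\asymp1/\varepsilon_j$ |
| $q$ up to $q_{j+1}$ | $-\varepsilon_j$ | $\asymp1$ |
| $h$ down to $h^-_{j+1}$ | $\varepsilon_{j+1}$ | $\asymp1/\varepsilon_j$ |

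This is a staircase, and Lemma 5 realizes it with the costs shown. The rates are therefore non-summable, and $n$ rounds take $\Theta(n)$ cycles. So $\Gamma_n\asymp n^2\log^2n$ and $\lambda=2$.

Throughout, $(p,q)$ stays near the interior point $(p^*,q^*)$. The affine functions $g_p(q^*,\cdot)$ and $g_q(p^*,\cdot)$ have no common zero. Hence $\max(|g_p|,|g_q|)$, and with it the gap, is bounded away from zero. ☐

Two identical roads with $c_i(n)=n$ already qualify. Two of the drivers settle near the probabilities $\frac13$ and $\frac23$, while the third oscillates between these values. Each of the first two does nearly all of her learning at moments when the third makes her almost indifferent.

By Lemma 1, $\mathcal O$ contains generic games. Thus Theorem 1 is sharp at $\theta=\frac12$.

### B. Sharpness at $\theta=1-1/M$

The same mechanism, at a shrinking amplitude, slows the decay of the potential to exactly the rate allowed by (4). The potential that remains is then enough to drive another population back and forth.

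**Theorem 4** (Failure at $\lambda\theta=1$). *Let $M\ge3$ be an integer. There are a polynomial potential for nine two-action populations, a box $\mathcal C$ on which it has exponent $1-1/M$, an interior start, and positive, non-increasing, vanishing, non-summable rates of index $M/(M-1)$, such that $x(t)\in\mathcal C$ and $\operatorname{gap}(x(t))\ge\frac12$ for all $t$.*

*Proof.* Put $\lambda=M/(M-1)\le\frac32$. The variables are $r$ and, for each sign $i=\pm1$, the four variables $p_i,q_i,h_i,\zeta_i$. Each $\zeta_i$ is a probability. Each of the other seven is a probability minus $\frac12$. Let
$$F=\sum_{i=\pm1}\Big[(1+ir)\,p_i^M+h_i(p_i-q_i)+(8ir-1)\,\zeta_i\Big].$$
The incentives are
$$g_{p_i}=M(1+ir)p_i^{M-1}+h_i,\qquad g_{q_i}=-h_i,\qquad g_{h_i}=p_i-q_i,$$
$$g_{\zeta_i}=8ir-1,\qquad g_r=p_+^M-p_-^M+8(\zeta_+-\zeta_-).$$
Let $\mathcal C$ be the box on which $\zeta_\pm\le\frac12$ and the other variables have absolute value at most $\frac13$. For every $r$, one of the incentives $g_{\zeta_i}$ is at most $-1$. Hence the gap is at least $\frac12$ everywhere on $\mathcal C$.

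*The exponent.* On $\mathcal C$, the seven centered variables have incentives $O(\sigma)$, and $\sqrt{\zeta_i}\,|g_{\zeta_i}|\lesssim\sigma$. It follows that $|h_i|$, $|p_i-q_i|$ and $|p_i|^{M-1}$ are all $O(\sigma)$.

For a sign $i$ with $g_{\zeta_i}\le-1$, we have $\zeta_i\lesssim\sigma^2$. The formula for $g_r$ then gives $\zeta_\pm\lesssim\sigma$, so $|\zeta_ig_{\zeta_i}|\lesssim\sigma^{3/2}$ for both signs. Therefore
$$|F|\lesssim\sigma^{\lambda}+\sigma^2+\sigma^{3/2}\lesssim\sigma^\lambda .$$
This is Definition 1 with $\theta=1/\lambda$ at the level $v=0$. It also shows that $\sigma$ is bounded below near every other level.

*The staircase.* Let $\varepsilon_j=j^{-\lambda}$. For a small fixed $\delta>0$, set
$$p_{i,j}=j^{-1/(M-1)}\big(1-i\delta\cos(\pi\log_2j)\big),\qquad q_{i,j}=\tfrac12\,(p_{i,j}+p_{i,j+1}).$$
Then
$$p_{i,j}-p_{i,j+1}\asymp\varepsilon_j,\qquad p_{i,j}^M\asymp\varepsilon_j,\qquad p_{i,j}^{M-1}\asymp1/j .$$
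Epoch $n$ consists of the cycles $2^n\le j<2^{n+1}$, and has sign $s=(-1)^n$. We start at the first cycle $j_0$ of a late epoch, with $r=s/4$ and both $\zeta_i$ at log-odds $-4(j_0-1)$. Cycle $j$ begins with $(p_i,q_i,h_i)=(p_{i,j},q_{i,j},-\varepsilon_{j-1})$, and has three parts.

First, for each sign $i$, make the following moves.

| Move | Incentive | Length | Cost |
|---|---|---|---|
| $h_i$ down to $\varepsilon_j-M(1+ir)p_{i,j+1}^{M-1}$ | positive, $\asymp\varepsilon_j$ | $\asymp1/j$ | $\asymp j^{\lambda-1}$ |
| $p_i$ down to $p_{i,j+1}$ | positive, $\asymp\varepsilon_j$ | $\asymp\varepsilon_j$ | $\asymp1$ |
| $h_i$ up to $-\varepsilon_j$ | negative, size $\asymp\varepsilon_j$ | $\asymp1/j$ | $\asymp j^{\lambda-1}$ |
| $q_i$ down to $q_{i,j+1}$ | $\varepsilon_j$ | $\asymp\varepsilon_j$ | $\asymp1$ |

Second, lower the log-odds of $\zeta_s$ to $-4j$, and raise that of $\zeta_{-s}$ by $1$.

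Third, move $r$ to $r-g_r$, except in the last cycle of an epoch, when $r$ moves to $-s/4$.

We verify the last two parts. A log-odds that is raised during epoch $n$ starts at $-4(2^n-1)$ and increases by $2^n$ in total. So both log-odds stay below $-j$, and the moves of $\zeta_s$ are indeed downward. In particular $\zeta_\pm\le e^{-j}$, and $|g_r|\lesssim\varepsilon_j$.

The ordinary moves of $r$ during an epoch thus add up to $O(j\varepsilon_j)=o(1)$, so $r=s/4+o(1)$ until its last move. Consequently $g_{\zeta_s}=1+o(1)$ and $g_{\zeta_{-s}}=-3+o(1)$, which are the required signs. The moves of $\zeta_\pm$ cost $\asymp1$, except for at most one per epoch, which costs $\asymp j$.

The incentive $g_r$ does not depend on $r$. An integer square differs from an odd power of $2$ by at least $1$, so $|\cos(\pi\log_2j)|\gtrsim j^{-2}$. Hence $|g_r|\gtrsim\varepsilon_jj^{-2}$ whenever $r$ moves. Its ordinary moves therefore satisfy Definition 3, and cost $\asymp1$. In the last cycle of an epoch, $\cos(\pi\log_2(j+1))=-s$. Then $g_r$ has sign $s$ and size $\asymp\varepsilon_j$, so the move to $-s/4$ is admissible and costs $\asymp j^\lambda$.

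*The index.* Apply Lemma 5. The trajectory stays in $\mathcal C$ if we start late enough. In each cycle, every population accumulates at least a positive constant, and $p_+$ accumulates $O(1)$. Thus the rates are non-summable, and $n$ rounds take $\Theta(n)$ cycles. The moves of the $h_i$ contribute $\asymp n^\lambda$ to $\Gamma_n$. The exceptional moves occur once per epoch and contribute $O(n^\lambda)$. Everything else contributes $O(n)$. Hence $\Gamma_n\asymp n^\lambda$. ☐

Letting $M$ grow and applying Lemma 4, we obtain failures in finite potential games at indices arbitrarily close to $1$.

### C. Standard learning rates

The rates in Theorems 3 and 4 are adapted to the game. The last example uses only powers of $t$ and the usual doubling schedule [5], which holds the rate constant between consecutive powers of two.

**Theorem 5** (Failure with two exponents). *Let $0<\alpha'<\alpha<1$. Consider five two-action populations. Three use the rates $t^{-\alpha}$, one uses $2^{-\alpha\lfloor\log_2t\rfloor}$, and one uses $t^{-\alpha'}$. There are a polynomial potential and a nonempty open set of initial conditions for which every iterate, and every convex combination of iterates, has gap at least $\frac14$.*

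*Proof.* Choose an integer $M\ge2$ so large that $\gamma=(M+1)/(M-1)$ satisfies
$$\kappa:=1-\alpha'-\gamma(1-\alpha)>0 .$$
For probabilities $p,q,r,\zeta_0,\zeta_1$, let
$$F=p^M+q^M+r\,p^{M+1}+w(1-r)\,q^{M+1}+\zeta_0\,\varphi(r)+\zeta_1\,\varphi(1-r),$$
where $\varphi(r)=\frac12(2r)^d-1$. The number $w>0$ and the integer $d$ are chosen below. Population $q$ uses the doubling schedule, and $r$ uses $t^{-\alpha'}$. We start $p,q,r$ anywhere in $(\frac14,\frac34)$.

For every $r$, one of $\varphi(r)$ and $\varphi(1-r)$ is at most $-\frac12$. So the gap is at least $\frac14$ on the convex set $\{\zeta_0,\zeta_1\le\frac12\}$. It suffices to show that the trajectory stays in this set when $\zeta_0(1)$ and $\zeta_1(1)$ are small.

*The slow populations.* Define
$$A(t)=\int_0^ts^{-\alpha}\,ds,\qquad B(t)=\int_0^t2^{-\alpha\lfloor\log_2s\rfloor}\,ds .$$
We have $g_p\ge Mp^{M-1}$ and $g_p=Mp^{M-1}(1+O(p))$. Hence $p(t)$ decreases to $0$, and
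$$p(t+1)^{1-M}-p(t)^{1-M}=(1+o(1))\,M(M-1)\,t^{-\alpha}.$$
The same computation applies to $q$. With $c=(M(M-1))^{-\gamma}$, summation gives
$$p(t)^{M+1}\sim cA(t)^{-\gamma},\qquad q(t)^{M+1}\sim cB(t)^{-\gamma}.\tag{6}$$
These estimates are uniform over the initial values of $p,q$ and over all sequences $r(t)\in[0,1]$. They do not involve $d$.

*The fast population.* Let
$$U(t)=\int_0^ts^{-\alpha'}A(s)^{-\gamma}ds,\qquad V(t)=\int_0^ts^{-\alpha'}B(s)^{-\gamma}ds .$$
Both integrals are finite because $\kappa>0$, and both are multiplied by $2^\kappa$ when $t$ doubles. They are not proportional, since $B$ is piecewise linear and $A$ is strictly concave. Choose $1/w$ strictly between the minimum and the maximum of $V/U$. Then
$$wV(t)-U(t)=t^\kappa\Phi(t),$$
where $\Phi$ is continuous, satisfies $\Phi(2t)=\Phi(t)$, and takes both signs.

The influence of $\zeta_0,\zeta_1$ on the log-odds of $r$ up to time $t$ is at most
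$$R(t)=\max_{[0,1]}|\varphi'|\ \sum_{s<t}s^{-\alpha'}\big(\zeta_0(s)+\zeta_1(s)\big).$$
As long as $R(t)\le1$, estimate (6) gives
$$y_r(t)=c\,t^\kappa\big(\Phi(t)+o(1)\big),$$
uniformly in $d$ and in the initial condition. Choose intervals $J_0,J_1\subset(1,2)$, closed and of positive length, on which $\Phi$ is positive and negative respectively. Beyond a fixed time, and while $R(t)\le1$, we then have $r(t)\ge\frac34$ on $\bigcup_n2^nJ_0$ and $r(t)\le\frac14$ on $\bigcup_n2^nJ_1$.

*Closing the argument.* For each of these two sets of times, the sum of $s^{-\alpha}$ over its integers $s<t$ is at least $\beta A(t)-O(1)$, with $\beta>0$ independent of $d$. Choose $d$ so that $\frac12(3/2)^d\beta\ge2$. While $R(t)\le1$, we obtain
$$\sum_{s<t}s^{-\alpha}\varphi(r(s))\ge A(t)-C,$$
and the same bound with $1-r$ in place of $r$. The constant $C$ does not depend on the initial condition. Therefore
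$$\zeta_i(t)\le\exp\big(y_{\zeta_i}(1)+C-A(t)\big),\qquad i=0,1.\tag{7}$$

The series $\sum_tt^{-\alpha'}e^{-A(t)}$ converges. So if the initial log-odds of $\zeta_0,\zeta_1$ are sufficiently negative, (7) up to time $t$ implies both $R(t+1)\le1$ and $\zeta_i(t)\le\frac12$. By induction, these bounds hold for all $t$. ☐

By Lemma 4, the same trajectories occur in a finite potential game, when the copies of each population start alike. Together with Corollary 1, this settles rates $\eta^k_t\asymp t^{-\alpha_k}$ whose exponents are drawn from a given subset of $(0,1)$. They guarantee convergence in every finite potential game exactly when that set has a single element. In particular, the pair of exponents $\frac12$ and $\frac15$ does not.

## V. CONCLUSION

For Hedge with exact losses and vanishing, non-summable rates, the condition $\lambda\theta<1$ guarantees convergence to a single Nash equilibrium. It cannot be weakened to $\lambda\theta\le1$ at any exponent $\theta=1-1/M$. A guarantee on the index that covers all finite potential games must therefore require $\lambda=1$, while $\lambda<2$ suffices for generic games. The failures concern equilibrium itself: the potential converges, but the Nash gap stays bounded away from zero.

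Two questions remain open. Theorem 5 uses a bounded oscillation in one rate sequence, so it does not decide the case in which every rate is exactly a power of $t$. Theorem 3 adapts the rates to the game and the initial condition, and we do not know whether one fixed profile of rates can fail on a set of games and initial conditions of positive measure.
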